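# One Ladder Fits All

Claude

*Autonomous unpublished manuscript*

### Five Persistence Diagrams That Rule Out Negative Type

**Abstract.** Persistence diagrams are usually compared with the bottleneck metric or a Wasserstein metric. Turner and Spreemann proved that none of these metrics is of negative type, using one counterexample of 16 diagrams for small exponents and another of 32 diagrams for large exponents. We give a short, self-contained proof in which a single counterexample of five diagrams works for every exponent. The diagrams are read off from a ladder graph, and no optimal matching has to be computed. No counterexample has fewer than five diagrams.

## 1 Introduction

Statistical methods for persistence diagrams often use nothing but the pairwise distances between the diagrams. What such a method can guarantee then depends on the geometry of the metric. For distance correlation the relevant property is negative type. Lyons [5] showed that it makes distance covariance non-negative, and that a strong form of it allows distance covariance to characterise independence.

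The standard metrics on persistence diagrams lack this property, by a theorem of Turner and Spreemann [8, Theorem 3.2]. Their proof splits according to the Wasserstein exponent $p$. One configuration handles $p<\ln 2/\ln(4/3)$, and a different one handles $p\ge 2.4$. Each needs a tabulation of pairwise distances followed by an inequality in $p$.

Two observations remove the dependence on $p$. The first is that a ladder graph offers several equally cheap ways of matching its black vertices to its white vertices. Stopping three of these matchings halfway gives three diagrams that are further from each other than negative type permits. The second is that, after tilting the ladder through the angle $\pi/8$, the diagonals of its squares are exactly $\sqrt2$ times as long as the sides in *every* $\ell^q$ norm. One calculation then covers all the metrics.

## 2 Background theory

We recall the two notions that appear in the theorem.

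### 2.1 Distances between persistence diagrams

A counterexample among finite diagrams is also one in any larger space of diagrams, so the following definition suffices. Let $\Delta=\{(a,a)\mid a\in\mathbb R\}$ be the diagonal, with each point taken with countably infinite multiplicity.

**Definition 2.1.** A finite *persistence diagram* is a finite multiset in $\{(a,b)\in\mathbb R^2\mid a<b\}$. For diagrams $U,V$ and $p,q\in[1,\infty]$, set
$$
d_{p,q}(U,V)=\inf_{\phi}\Big(\sum_{x\in U\cup\Delta}\|x-\phi(x)\|_q^p\Big)^{1/p},
$$
where $\phi$ ranges over the bijections $U\cup\Delta\to V\cup\Delta$. When $p=\infty$, the cost of $\phi$ is $\sup_x\|x-\phi(x)\|_q$, and we read $1/p$ as $0$.

The bottleneck metric is $d_{\infty,\infty}$. The $p$-Wasserstein metric of [8] is $d_{p,p}$, while many other authors use $d_{p,\infty}$. We treat all pairs $(p,q)$ together.

### 2.2 Metric spaces of negative type

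**Definition 2.2.** A metric space $(M,d)$ is of *negative type* if
$$
\sum_{i,j}\alpha_i\alpha_j\,d(z_i,z_j)\le 0 \tag{2.1}
$$
whenever finitely many points $z_i\in M$ are given real weights $\alpha_i$ that sum to zero. It is of *strong negative type* if, in addition, $\iint d(z,z')\,\mathrm d(\mu-\nu)(z)\,\mathrm d(\mu-\nu)(z')<0$ for any distinct probability measures $\mu,\nu$ with finite first moments.

Give weight $3$ to two points $X_1,X_2$ and weight $-2$ to three points $Y_1,Y_2,Y_3$. Then (2.1) becomes
$$
9\,d(X_1,X_2)+4\sum_{j<k}d(Y_j,Y_k)\;\le\;6\sum_{i=1}^2\sum_{j=1}^3 d(X_i,Y_j). \tag{2.2}
$$
These are the classical weights that show that the graph $K_{2,3}$ is not of negative type. See [3] for the general theory of such inequalities.

## 3 One counterexample for all the metrics

We first show that persistence diagrams violate (2.2). We then note that the same inequality applies to persistence landscapes, which are also treated in [8].

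### 3.1 Persistence diagrams

Before the proof in [8], Reininghaus, Huber, Bauer and Kwitt [7] gave numerical evidence for selected exponents. Later embedding theorems give other proofs for large exponents. Bubenik and Wagner [2] embedded every bounded separable metric space isometrically into the diagrams with the bottleneck metric. Wagner [9] embedded the finite subsets of $(\mathbb R^n,\|\cdot\|_p)$ into the diagrams with $d_{p,\infty}$, and deduced that for $p>2$ there is not even a coarse embedding into Hilbert space. Neither argument reaches $1\le p\le2$, where $\ell^p$ is of negative type. For probability measures on the plane and $p=1$, Naor and Schechtman [6] proved a much stronger, quantitative failure of negative type.

Our construction starts from a familiar fact: the two pairs of opposite corners of a square can be matched in two equally cheap ways. This is a standard source of non-unique Wasserstein geodesics (see [4]), and pairs of corners of squares are also the building blocks of the first counterexample in [8]. Here the squares are joined into a ladder and tilted.

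**Theorem 3.1.** *There are five persistence diagrams, with 14 points each, that violate (2.2) under $d_{p,q}$ for all $p,q\in[1,\infty]$. In particular, neither the bottleneck metric nor any Wasserstein metric on persistence diagrams is of negative type.*

*Proof.* Let $t=\sqrt2-1$, $u=(1,t)$ and $v=(-t,1)$. Then
$$
u+v=\sqrt2\,(t,1),\qquad u-v=\sqrt2\,(1,-t).
$$
Rescaling does not affect (2.2), so we measure all lengths with the norm $\|\cdot\|=\|\cdot\|_q/\|u\|_q$, and write $d=d_{p,q}/\|u\|_q$. The norm is unchanged by swapping coordinates or changing their signs, so $\|u\|=\|v\|=1$ and $\|u\pm v\|=\sqrt2$. For integers $m,n$ with $|n|\le1$, these values and the triangle inequality $\|mu+nv\|\ge|m|-1$ give
$$
\|mu+nv\|\ge
\begin{cases}
1&\text{if }(m,n)\ne(0,0),\\
\sqrt2&\text{if $m$ and $n$ are both odd.}
\end{cases}\tag{3.1}
$$

Write $[m,n]=(0,30)+mu+nv$, and consider the ladder with 14 rungs whose vertices are $[m,\pm1]$ for $m=0,2,\dots,26$. The shift by $(0,30)$ only serves to keep the ladder more than $2$ away from $\Delta$. Indeed, its points $(a,b)$ have $b-a>12$, and $\|u\|_q\le\sqrt2$.

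Colour the vertices black and white so that neighbours have different colours, and let $X_1$ and $X_2$ be the two colour classes. Taking alternate edges around the perimeter of the ladder gives two perfect matchings, and the rungs form a third (Figure 1). The midpoints of the edges of these matchings form the diagrams
$$
\begin{aligned}
Y_1&=\{[m,\pm1]\mid m=1,5,\dots,25\},\\
Y_2&=\{[m,\pm1]\mid m=3,7,\dots,23\}\cup\{[0,0],[26,0]\},\\
Y_3&=\{[m,0]\mid m=0,2,\dots,26\}.
\end{aligned}
$$

```
  B---1---W---2---B---1---W---2-- ... --2---B---1---W
  |       |       |       |                 |       |
 2,3      3       3       3                 3      2,3
  |       |       |       |                 |       |
  W---1---B---2---W---1---B---2-- ... --2---W---1---B
```

*Figure 1. The ladder, drawn with $u$ horizontal. The vertices B form $X_1$, the vertices W form $X_2$, and the midpoints labelled $j$ form $Y_j$. We call the midpoints of horizontal edges rail points, and those of vertical edges rung points.*

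Put $\delta=14^{1-1/p}\,d$. Sliding each vertex in $X_i$ to the midpoint of its edge in the $j$th matching is a bijection onto $Y_j$ that moves 14 points by $1$ each. Hence $d(X_i,Y_j)\le14^{1/p}$, that is,
$$
\delta(X_i,Y_j)\le14 .
$$

For lower bounds, let $U,V$ be any two of the five diagrams. Every bijection moves each $x\in U$ at least as far as its nearest neighbour in $V\cup\Delta$. Hölder's inequality, applied to these 14 displacements, gives
$$
\delta(U,V)\ge\sum_{x\in U}\operatorname{dist}(x,V\cup\Delta).
$$
Two distinct vertices, or two distinct rail points, differ by a non-zero vector $2(mu+nv)$ with $m,n$ integers and $|n|\le1$. By (3.1) they are at least $2$ apart. A rail point and a rung point differ by $mu\pm v$ with $m$ odd, so they are at least $\sqrt2$ apart. The diagram $Y_2$ consists of two rung points and twelve rail points, none of which lies in $Y_1$. Therefore
$$
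\delta(X_1,X_2)\ge28,\quad
\delta(Y_1,Y_3)\ge14\sqrt2,\quad
\delta(Y_2,Y_3)\ge12\sqrt2,\quad
\delta(Y_2,Y_1)\ge24+2\sqrt2 .
$$

With $\delta$ in place of $d$, the right side of (2.2) is at most $6\cdot6\cdot14=504$. Since $\sqrt2>7/5$, the left side is at least
$$
9\cdot28+4\,(24+28\sqrt2)=348+112\sqrt2>504. \qquad\square
$$

*Remark.* Five diagrams are necessary. By a theorem of Blumenthal [1], every four-point metric space admits a map $f$ into $\mathbb R^3$ with $d(z,z')=\|f(z)-f(z')\|_2^2$. The sum in (2.1) then equals $-2\|\sum_i\alpha_if(z_i)\|_2^2\le0$.

*Remark.* The upper bounds move no point to the diagonal, and the lower bounds use only nearest neighbours. Both therefore hold for the uniform probability measures on the five sets. So the $p$-Wasserstein space over $(\mathbb R^2,\|\cdot\|_q)$ is not of negative type either, for any $p,q\in[1,\infty]$.

### 3.2 Persistence landscapes

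The landscape theorem in [8] has two positive statements: negative type under $L^p$ for $1\le p\le2$, and strong negative type under $L^2$. These are instances of general facts about $L^p$ spaces, and we have nothing to add to them. Its two counterexamples can be trimmed slightly, keeping the device of disjoint bars used there.

**Proposition 3.2** (Turner and Spreemann [8]). *The landscapes of finite persistence diagrams are not of negative type under $L^\infty$, and not of strong negative type under $L^1$.*

*Proof.* For $h\in\{0,1,2\}^3$, take the bars $[5k-h_k,5k+h_k)$ for $k=1,2,3$, omitting empty ones. They are disjoint, so only the first landscape function can be non-zero, and it equals $\lambda_h(x)=\sum_k\max(h_k-|x-5k|,0)$. Thus
$$
\|\lambda_h-\lambda_g\|_\infty=\max_k|h_k-g_k|,\qquad
\|\lambda_h-\lambda_g\|_1=\sum_k|h_k^2-g_k^2|.
$$

For $L^\infty$, take $(0,1,1),(2,1,1)$ as the $X_i$ and $(1,0,0),(1,0,2),(1,2,0)$ as the $Y_j$. Distances are $2$ within each group and $1$ between the groups, so (2.2) would say that $42\le36$.

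For $L^1$, give weight $\frac12$ to $(0,0,0),(1,1,0)$ and weight $-\frac12$ to $(1,0,0),(0,1,0)$. This is a difference of two distinct probability measures, yet the sum in (2.1) vanishes. $\square$

## 4 Future directions

Theorem 3.1 minimises the number of diagrams, but we have not tried to minimise their size. Ours have 14 points each, whereas those in [8] have four. One point per diagram cannot suffice when $p=q=1$. In that case the distance between two bars is the $L^1$ distance between their indicator functions, which is of negative type. It would be interesting to know the fewest points per diagram with which five diagrams can violate (2.1) for every exponent.
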